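# Order-Optimal Delay of Coded Selective-Repeat ARQ with Unreliable Feedback at High Erasure Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how far coding can reduce the average delay of selective-repeat ARQ when both data and cumulative feedback are erased at a high rate $\epsilon$. The two links are independent on/off Gilbert–Elliott channels with the same parameters and nonnegative memory. The round-trip time is at most twice the mean outage length $1/r$, and headers and field size are not charged. Delay runs from a packet's first transmission to its acknowledgment. The throughput must be at least $1-\delta$ times capacity, where $\delta$ is small and $\delta\ge 1-\epsilon$. On memoryless channels, the least delay, in units of $1/r$, has order $1/\delta$ without coding and $1/\sqrt\delta$ with packet-level linear codes. With arbitrary codes it has order $\ln^2(1/\delta)/\ln\ln(1/\delta)$. These are cases of a single formula that also accounts for burst length, generation size and packet splitting.

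## I. Introduction

A selective-repeat (SR) ARQ sender that hears no feedback cannot tell whether its packet or the acknowledgment was lost. An early retransmission may be redundant, while a late one adds delay. The timeout sets the balance between these costs.

Ausavapattanakun and Nosratinia [2] computed the throughput and delay of uncoded SR ARQ with unreliable feedback using matrix signal-flow graphs. Malak, Médard and Yeh [1] extended the analysis to a short maximum distance separable code, and reported gains at high block-error rates. Their later papers [3], [4] treat codes over two packets in detail, with throughput gains of up to about 40% in [3]. These works evaluate particular protocols and do not identify the best one.

Feedback and coding have been combined in several other ways. Acknowledgment of degrees of freedom (DoF) is developed in [5], and the in-order delay of generation-based coding is analyzed in [6]. The tradeoff between throughput and an in-order decoding exponent under periodic feedback is studied in [7]. An adaptive sliding-window code, with bounds on its own throughput and delay, is given in [8]. In hybrid ARQ (HARQ) over fading channels, the schemes of [9], [10] let several packets share a slot. Our construction borrows DoF feedback, generations and slot sharing from these works. We know of no earlier matching upper and lower bounds on delay for the model of [1].

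In this paper, we prove such bounds at high erasure rates, under the assumptions listed in the abstract. For fixed round-trip time, the short codes of [1] improve on the best uncoded protocol by at most a constant factor. Other codes improve on it by an unbounded factor. They keep many generations open and serve each one more slowly as it nears completion.

The lower bounds rest on one observation. During a feedback outage, the sender transmits the same packets whether one burst of them gets through or many. If one burst typically makes much progress, then several bursts must be redundant.

## II. System Model

**Channel.** The forward state $F_t$ and the reverse state $R_t$, $t\ge0$, are independent stationary Markov chains on $\{G,B\}$. Each moves from $G$ to $B$ with probability $q>0$ and from $B$ to $G$ with probability $r>0$. We assume $q+r\le1$, where equality is the memoryless case. As in the evaluation in [1], state $G$ always delivers and state $B$ always erases. The capacity is
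$$p=1-\epsilon=\frac r{q+r}.$$
One packet $X_t$ is sent in each slot $t\ge1$. If $R_t=G$, then at the end of slot $t$ the sender gets a *report* listing which slots up to $t-k+1$ were received. Thus the round-trip time is $k\ge1$.

**Protocols.** The source packets $U_1,U_2,\dots$ are always available. They are independent and uniform on a finite alphabet chosen by the protocol, and $X_t$ lies in the same alphabet.

Before each slot, the sender may *open* finitely many further packets, which are numbered in order of opening. It then chooses a function of the opened packets to send. Both choices depend only on the feedback history and a random seed. The function is disclosed to the receiver at no cost.

Entropies are taken over the data, with the states and the seed fixed, and are normalized so that $H(U_i)=1$. Let $K_t$ be the collection of packets received through slot $t$. Packet $i$ is *decoded* once $H(U_i\mid K_t)=0$. It is *acknowledged* once a report covering that slot arrives. Its *life* runs from the slot of its opening through the slot of its acknowledgment, and has length $D_i$.

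Let $\Theta_m$ be the first slot by which packets $1,\dots,m$ are all acknowledged. The transmission time, throughput and average delay are
$$\bar\tau=\limsup_{m}\frac{\mathbb E\Theta_m}{m},\qquad \eta=\frac1{\bar\tau},\qquad \bar D=\limsup_m\frac1m\sum_{i\le m}\mathbb ED_i .$$
Every slot counts as a transmission.

A protocol is *$(N,\ell)$-linear* if:

- packets are vectors of a common length, at most $\ell$, over a finite field;
- each packet is placed, when opened, in a generation of at most $N$ packets;
- each transmitted symbol is a linear combination of the symbols of one generation.

Uncoded ARQ, with any timers or schedule, is $(1,1)$-linear. The coded ARQ evaluated in [1] is $(N,1)$-linear with $N\le k$. Every packet-level linear code, including every sliding-window code of this kind, is $(\infty,1)$-linear.

Let $D^*_{N,\ell}(\delta)$ be the infimum of $\bar D$ over $(N,\ell)$-linear protocols with $\eta\ge(1-\delta)p$. Let $D^*_{\infty,\infty}(\delta)$ be the same infimum over all protocols, including nonlinear ones.

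## III. Analysis of Throughput and Delay of Arbitrary Protocols

Put $\lambda=\ln(1/\delta)$ and $\theta=1+\ln\min\{\lambda,\,1/(1-q)\}$.

**Theorem 1.** There are absolute constants $c,C,\delta_0>0$ with the following property. Suppose that $q+r\le1$, $kr\le2$ and $1-\epsilon\le\delta\le\delta_0$. Let $1\le N\le\infty$ and $1\le \ell<\infty$, or let $N=\ell=\infty$. Then
$$\frac{c\Psi}{r}\le D^*_{N,\ell}(\delta)\le\frac{C\Psi}{r},\qquad\text{where}\quad \Psi=\frac{\lambda^2}{\theta}+\sqrt{\frac{q}{\ell\delta}}+\frac1{N\ell\delta}.$$
The lower bound holds for every $k\ge1$.

This section develops the tools for the lower bound, which is proved in Sects. IV and V. Sect. VI proves the upper bound.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\delta_0$ is sufficiently small. Set
$$\beta=r/q,\qquad h=\lceil1/r\rceil,\qquad \pi_a=q(1-q)^{a-1}\quad(a\ge1).$$
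Then $r\le p\le\beta\le2p\le2\delta$, $\;1\le rh\le2$, and $\lambda\le\Psi\le3/\delta$. A *run* is a maximal interval of times with $F_t=G$. We use two facts about either chain.

**(F1)** Let $T\le T'$ be stopping times with $\mathbb E(T'-T)<\infty$. The expected number of good slots in $(T,T']$ is within $1/q$ of $p\,\mathbb E(T'-T)$. Indeed, with $\xi_t=\mathbf 1\{F_t=G\}-p$, the process $\sum_{s\le t}\xi_s+\frac{1-q-r}{q+r}\xi_t$ is a martingale with bounded increments.

**(F2)** Given the past, the number of good slots among the next $L$ is stochastically dominated by a sum of $1+\mathrm{Bin}(L,r)$ independent variables with law $\pi$. The extra term accounts for a run in progress.

Fix a protocol with $\eta\ge(1-\delta)p$ and $\bar D<\infty$, and put $\Delta=1+r\bar D$. Since $\Psi\ge\lambda$ is large, it suffices to prove $\Delta\ge c\Psi$.

We consider only packets $i\le m$ and write $\Theta=\Theta_m$. We take $m$ large enough to absorb terms that do not depend on $m$, and to ensure that
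$$\mathbb E\Theta\le(1+2\delta)m/p\le 4m/\beta,\qquad \sum_{i\le m}(1+r\,\mathbb ED_i)\le2\Delta m. \tag{1}$$
Let $\mathcal F_t$ be generated by the seed and both chains through time $t$. Whether $t$ lies in a given packet's life is determined by $\mathcal F_{t-1}$.

### A. Checkpoints

A time $s\ge0$ is a *checkpoint* if $F_s=R_s=B$, and either $h$ divides $s$ or $(F_{s-1},R_{s-1})\ne(B,B)$.

The *plan* at $s$ is the sequence $Y_1,\dots,Y_{2h}$ that would be sent in slots $s+1,\dots,s+2h$ if no further report arrived. These functions of the data are determined by $\mathcal F_s$. Write $Y_I$ for the entries indexed by $I\cap[1,2h]$.

A packet is *live* at $s$ if it is not decoded by $s$ and, under the plan, is open by $s+2h$. Let $W_s$ be the number of live packets. Note that $W_s>0$ implies $s<\Theta$.

A run $[t,t+a-1]$ is *quiet* if $t\ge1$, $a\le h$, and $R=B$ throughout $[t-1,t+a-1]$. Other runs are *noisy*.

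Assign each quiet run to the last checkpoint $s<t$. Both chains are bad on $[s,t-1]$, and $u=t-s$ lies in $[1,h]$. The run therefore changes the receiver's knowledge from $K_s$ to $(K_s,Y_J)$, where $J=[u,u+a-1]$. Given $\mathcal F_s$, a particular pair $(u,a)$ occurs in this way with probability at most $r\pi_a\le2\pi_a/h$.

A *test interval* is an interval $J=[u,u+a-1]$ with $u$ uniform on $[1,h]$ and $a$ independent with law $\pi$. Write $\langle\cdot\rangle$ for the average over a test interval. For nonnegative $\mathcal F_s$-measurable functions $\varphi_s$, we have shown that
$$\mathbb E\sum_{\text{quiet runs}}\varphi_s(J)\le2\,\mathbb E\sum_s\langle\varphi_s\rangle. \tag{2}$$
Here and below, sums over $s$ range over checkpoints.

### B. Throughput Analysis

For $I\subseteq[1,2h]$, the redundancy of $Y_I$ is
$$v_s(I)=|I|-H(Y_I\mid K_s)\ge0.$$
Define
$$\omega_s^{(n)}=\sum_I v_s(I)\prod_j\frac{\pi_{a_j}}h,$$
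where $I$ ranges over subsets of $[1,2h]$ with at most $n$ maximal intervals, and the $a_j$ are the lengths of those intervals.

**Lemma 2.** For $n\ge1$, $\;\mathbb E\sum_{s<\Theta}\omega_s^{(n)}\le Cn\delta m$.

*Proof.* Call $1-H(X_t\mid K_{t-1})$ the waste of a good slot $t$. Since $H(K_\Theta)\ge m$, (F1) and (1) bound the expected waste through $\Theta$ by $3\delta m$.

Given $\mathcal F_s$, consider the event that $R=B$ on $(s,s+2h]$ and the good forward slots there are exactly $s+I$. Its probability is at least
$$(1-r)^{4h}\prod_j r\pi_{a_j}\ge c\prod_j\pi_{a_j}/h.$$
On this event, those slots waste $v_s(I)$ in total. If $s<\Theta$, they all precede $\Theta$, because no report arrives.

A slot is counted in this way for at most $n+3$ checkpoints. Indeed, after the earliest of them, at most two are multiples of $h$, and each of the others immediately follows one of at most $n$ runs. Summing over $s$ and $I$ proves the lemma. ∎

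### C. Delay Analysis

**Lemma 3.** $\mathbb E\sum_sW_s\le C\Delta m$.

*Proof.* Fix a packet $i$. Its life contains at most $1+D_i/h$ multiples of $h$. Between any two other checkpoints, one of the chains moves from $B$ to $G$. The expected number of such moves during the life is at most $2r\,\mathbb ED_i$. Hence the life contains at most $2+3r\,\mathbb ED_i$ checkpoints on average.

Now suppose that $i$ is live at $s$ but not yet open. With conditional probability $(1-r)^{4h}\ge c$, both chains stay bad on $(s,s+2h]$, and then $i$ is opened in that interval. At most three checkpoints have this outcome, since all but the first are multiples of $h$. So the expected number of checkpoints at which $i$ is live but unopened is at most $C$. Sum over $i$ and use (1). ∎

To measure progress, we divide the receiver's uncertainty among the packets. For a vector $\rho$, write $\rho(A)=\sum_{i\in A}\rho_i$. We use the following theorem of Fujishige [11]. If $f$ is a nondecreasing submodular function on the subsets of a finite set, with $f(\emptyset)=0$, then there is a vector $\rho\ge0$ such that
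$$\rho(A)\le f(A)\ \text{ for all }A,\qquad\text{with equality for every set }A=\{i:\rho_i\le\alpha\}. \tag{3}$$
For $f(A)=H(U_A\mid K)$, $A\subseteq\{1,\dots,m\}$, we call $\rho_i$ the *share* of packet $i$ given $K$. By (3), the shares sum to $H(U_1,\dots,U_m\mid K)$. A decoded packet has share $0$. An unopened packet is independent of everything else, and has share $1$.

*Shares cannot increase when $K$ is enlarged to $K'$.* To see this, let $\rho'$ be the new shares, and put $A=\{\rho\le\alpha\}$ and $A'=\{\rho'\le\alpha\}$. If $E=A\setminus A'$ were nonempty, (3) would give
$$\alpha|E|<\rho'(E)\le H(U_E\mid U_{A'},K')\le H(U_E\mid U_{A\cap A'},K)\le\rho(E)\le\alpha|E|.$$

Call a packet *disturbed* if a noisy run starts during its life. Also call it disturbed if it is opened during a noisy run at whose end its share is below $1/2$.

**Lemma 4.** The expected number of disturbed packets is at most $C\beta\Delta m$.

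*Proof.* Given $\mathcal F_{t-1}$, a run of length $a$ starts at $t$ with probability at most $r\pi_a$. It is then noisy with probability at most $\mathbf 1\{R_{t-1}=G\}+2ra$. By (F1), the expected number of noisy runs starting in the life of $i$ is therefore at most
$$r\,(3\beta\,\mathbb ED_i+2/q)\le3\beta(1+r\,\mathbb ED_i).$$
By (1), this bounds the first kind of disturbed packet.

A run of length $a$ lowers the sum of the shares by at most $a$. It thus creates at most $2a$ disturbed packets of the second kind. The expected total length of the noisy runs starting in $[1,\Theta]$ is at most
$$\mathbb E\sum_{t\le\Theta}\beta\,(\mathbf 1\{R_{t-1}=G\}+4\beta)\le C\beta m,$$
by (F1) and (1). A run containing time $0$ adds a term that does not depend on $m$. ∎

If $\beta\Delta$ exceeds a fixed small constant, then $\Delta\ge c/\delta\ge c\Psi/3$ and we are done. In Sects. IV and V we therefore assume that $\beta\Delta$ is as small an absolute constant as we need.

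On average, at least $3m/4$ packets are then undisturbed. The share of each of them falls from at least $1/2$ to $0$ through quiet runs alone, and the packet is decoded in a quiet run. It is live at the checkpoint of every quiet run that changes its share or decodes it.

## IV. Lower Bound for Linear Codes

Let the protocol be $(N,\ell)$-linear, so that every nonzero conditional entropy of source packets is at least $1/\ell$. Fix a checkpoint $s$. Suppose that $J_1,J_2\subseteq[1,2h]$ are disjoint, and that each of $Y_{J_1}$ and $Y_{J_2}$, together with $K_s$, determines $U_A$. Then
$$H(U_A\mid K_s)\le I(Y_{J_1};Y_{J_2}\mid K_s)\le v_s(J_1\cup J_2). \tag{4}$$

For each interval $J\subseteq[1,2h]$, we select a set $A(J)$ of live packets decoded by $(K_s,Y_J)$. For other intervals, $A(J)=\emptyset$. We use two selection rules.

*Rule 1* (for $N<\infty$). Select all such packets, and put $b=N$.

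*Rule 2.* Put $L=\lceil16\Delta/r\rceil$ and $b=C_0\beta L$, with $C_0$ a large constant. Call a packet *young* if it was not open by slot $s-L$. Select the young packets that are decoded if there are at most $b$ of them. Otherwise select none.

Under both rules, disjoint intervals $J_1,J_2\subseteq[1,2h]$ satisfy
$$|A(J_1)\cap A(J_2)|\le b\ell\,v_s(J_1\cup J_2). \tag{5}$$
For Rule 1, different generations and unopened packets are independent given $K_s$. Hence any undecoded set $A$ has $H(U_A\mid K_s)\ge|A|/(N\ell)$, and (4) applies. For Rule 2, a nonempty intersection has at most $b$ elements and forces $v_s\ge1/\ell$ by (4).

Now let $J_1,J_2$ be independent test intervals, and put $x_i=\Pr(i\in A(J_1))$. Call two intervals *separated* if they are disjoint and not adjacent. Given $J_2$, the probability that its first slot lies in $J_1$ or immediately follows $J_1$ is at most $(1+1/q)/h\le2\beta$. By symmetry,
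$$\Pr\big(i\in A(J_1)\cap A(J_2),\ J_1,J_2\text{ separated}\big)\ge(x_i^2-4\beta x_i)^+\ge\big((x_i-4\beta)^+\big)^2.$$
Summing over $i$ and using (5) gives $\sum_i((x_i-4\beta)^+)^2\le2b\ell\,\omega_s^{(2)}$. By Cauchy–Schwarz,
$$\langle|A(J)|\rangle\le4\beta W_s+\sqrt{2b\ell\,W_s\,\omega_s^{(2)}}.$$
Apply (2), Cauchy–Schwarz again, and Lemmas 2 and 3. The expected number of packets selected in actual quiet runs is at most
$$Cm\big(\beta\Delta+\sqrt{\Delta b\ell\delta}\big). \tag{6}$$

Rule 1 selects every undisturbed packet. Since $\beta\Delta$ is small, (6) gives
$$\Delta\ge\frac c{N\ell\delta}. \tag{7}$$

Rule 2 can miss an undisturbed packet in two ways. First, the packet may not be young. Then $D_i>L$, and by (1) there are at most $m/8$ such packets on average.

Second, its run may decode more than $b$ young packets. Since $L\ge2h$, these are all opened and decoded within one block $(jL,(j+3)L]$ with $0\le jL<\Theta$. Let $Z_j$ be the number of good forward slots in that block. At most $Z_j$ packets can be both opened and decoded in it, because they are independent of $K_{jL}$. By (F2), $\mathbb E[Z_j^2\mid\mathcal F_{jL}]\le C(\beta L)^2$. The expected number missed in this way is therefore at most
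$$\mathbb E\sum_{jL<\Theta}Z_j\mathbf 1\{Z_j>b\}\le\frac{C(\beta L)^2}{b}\Big(\frac{\mathbb E\Theta}L+1\Big)\le\frac m8,$$
when $C_0$ is large enough.

Thus Rule 2 selects at least $m/2$ packets on average. Since $b\le C\Delta/q$, (6) gives
$$\Delta\ge c\sqrt{\frac q{\ell\delta}}. \tag{8}$$

## V. Lower Bound for Arbitrary Codes

A general code can reduce a packet's entropy in arbitrarily small steps. We show that the logarithm of a typical share falls slowly.

Fix a checkpoint $s$. Let $\rho_i$ and $\rho_i(J)$ be the shares given $K_s$ and $(K_s,Y_J)$, respectively. Define
$$z_i(J)=\ln\frac{\max\{\rho_i,\sqrt\delta\}}{\max\{\rho_i(J),\sqrt\delta\}}\in[0,\lambda/2].$$

**Lemma 5.** Let $J_1,J_2,\dots$ be finitely many disjoint subsets of $[1,2h]$, with union $I$. For each live packet $i$, let $Q_i$ be the sum of the numbers $e^{z_i(J_j)}-1$ with one largest term omitted. Then
$$\sum_{i\text{ live}}Q_i\le W_s+v_s(I)/\sqrt\delta .$$

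*Proof.* Write $\rho^j_i=\rho_i(J_j)$. Fix $\alpha>0$, and let $A_j$ be the set of live $i$ with $\rho_i^j\le\alpha$. A packet that is not live is either decoded or independent of everything else. Removing such packets preserves equality in (3), so
$$H(U_{A_j},Y_{J_j}\mid K_s)\le|J_j|+\rho^j(A_j). \tag{9}$$

Consider the sets of variables $(U_{A_j},Y_{J_j})$, and apply the standard compression argument (see [12]). That is, repeatedly replace two incomparable sets by their union and intersection. By submodularity, the sum of their entropies given $K_s$ does not increase. The process ends in a chain whose $t$-th member consists of the variables lying in at least $t$ of the original sets.

The first member contains $Y_I$, so its entropy is at least $|I|-v_s(I)$. The others contain only source packets, so (3) bounds their entropies from below. If $c_i$ is the number of sets $A_j$ containing $i$, then (9) yields
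$$\sum_{i\text{ live}}\rho_i(c_i-1)^+\le\sum_j\rho^j(A_j)+v_s(I).$$
Let $j(i)$ minimize $\rho_i^j$. Then $(c_i-1)^+=\sum_{j\ne j(i)}\mathbf 1\{\rho_i^j\le\alpha\}$, and so
$$\sum_{i\text{ live}}\sum_{j\ne j(i)}(\rho_i-\rho_i^j)\mathbf 1\{\rho_i^j\le\alpha\}\le\sum_{i\text{ live}}\rho_i^{j(i)}\mathbf 1\{\rho_i^{j(i)}\le\alpha\}+v_s(I).$$
Integrate against $d\alpha/\alpha^2$ over $[\sqrt\delta,\infty)$. The right side becomes at most $W_s+v_s(I)/\sqrt\delta$. Each term on the left becomes $(\rho_i-\rho_i^j)/\max\{\rho_i^j,\sqrt\delta\}$, which is at least $e^{z_i(J_j)}-1$. ∎

Put $n=\lfloor\lambda/(18\theta)\rfloor$. A *train* is a random sequence of $n$ intervals, defined in one of two ways.

- If $1/(1-q)\ge\lambda$, the train is *scattered*: it consists of $n$ independent test intervals.
- Otherwise it is *solid*: the first interval is a test interval, and each later one starts immediately after its predecessor and has an independent length with law $\pi$.

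In both cases, each interval is within total variation distance $n/(qh)\le n\beta$ of a test interval.

Draw two independent trains, and let $I$ be the union of their intervals. A scattered draw is *regular* if its $2n$ intervals lie in $[1,2h]$ and are pairwise separated. A solid draw is *regular* if the two trains are separated and each has total length at most $4n/q$. Since $4n/q\le h$, they then lie in $[1,2h]$.

A union bound and a Chernoff bound give
$$\Pr(\text{irregular})\le Cn^2\beta+2e^{-n/2}\le\lambda^{-4},$$
because $\beta\le2\delta$ and $n\ge c\lambda/\ln\lambda$. Similarly, $n\beta\le\lambda^{-4}$.

We next claim that
$$\mathbb E[v_s(I);\text{ regular}]\le\delta^{-1/2}\,\omega_s^{(2n)}. \tag{10}$$
To prove it, compare the probability of a regular draw with union $I$ to the weight of $I$ in $\omega_s^{(2n)}$. For scattered trains, the ratio is at most $(2n)!\le\lambda^{2n}\le e^{2\theta n}$. A solid train has total length $a\le4n/q$ with probability
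$$\pi_a\binom{a-1}{n-1}\Big(\frac q{1-q}\Big)^{n-1}\le\pi_a\,e^{qa}(1-q)^{-n}\le\pi_a\,e^{4\theta n},$$
so for solid trains the ratio is at most $2e^{8\theta n}$. Both ratios are at most $e^{9\theta n}\le\delta^{-1/2}$, which proves (10).

Fix a live packet $i$. On a regular draw, define $Q_i$ from the $2n$ intervals as in Lemma 5. Otherwise put $Q_i=0$. Let $M$ and $M'$ be the largest values of $z_i$ in the two trains. On a regular draw,
$$\sum_{J\text{ in the first train}}z_i(J)\le M+Q_i,\qquad e^{\min(M,M')}-1\le Q_i. \tag{11}$$
Put $P(z)=\Pr(\min(M,M')>z,\text{ regular})$. Since $M$ and $M'$ are independent and identically distributed,
$$\Pr(M>z)\le\sqrt{P(z)}+\lambda^{-2}\le\tfrac12\big(e^{-z}+e^zP(z)\big)+\lambda^{-2}.$$
Integrating over $[0,\lambda/2]$ and using the second part of (11) gives $\mathbb EM\le\frac12(1+\mathbb EQ_i+1/\lambda)$.

Now use the first part of (11). Irregular draws and the total variation error together contribute at most $n\lambda^{-3}$, so
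$$n\langle z_i\rangle\le1+2\,\mathbb EQ_i .$$
Summing over live packets, Lemma 5 and (10) give
$$\sum_{i\text{ live}}\langle z_i\rangle\le\frac1n\big(3W_s+2\omega_s^{(2n)}/\delta\big). \tag{12}$$

For an undisturbed packet, the values of $z_i$ over the actual quiet runs sum to at least $\ln\frac1{2\sqrt\delta}\ge\lambda/3$. Combining (2), (12) and Lemmas 2 and 3, we obtain
$$\frac{m\lambda}4\le\frac{C\Delta m}n+Cm .$$
Hence $\Delta\ge cn\lambda\ge c\lambda^2/\theta$. Together with (7) and (8), this proves the lower bound in Theorem 1. ∎

## VI. Coded ARQ Scheme

We now construct a protocol that meets the bound.

First replace $\ell$ by $\min\{\ell,\lceil1/\delta\rceil\}$. Then replace $N$ by $\min\{N,\lceil1/\delta\rceil,\lceil(q\ell\delta)^{-1/2}\rceil\}$. The quantity $\Psi$ keeps its original value. Each generation has $N$ packets and $S=N\ell$ symbols, and
$$\ln(eS)\le C\lambda,\qquad qN\le C\Psi,\qquad 1/(\delta S)\le C\Psi. \tag{13}$$
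With large constants $C_1$ and $C_2$, put
$$n_0=\lceil C_1\lambda\rceil,\quad n_1=\frac{C_1\lambda}\theta,\quad \gamma=\frac{C_2}{\delta S},\qquad w_j(d)=\Big(\frac{n_j}d+\frac\gamma{d^2}\Big)^{-1}\quad(j=0,1).$$
Both weight functions are increasing in $d$. Also put
$$\kappa=\lceil\lambda\Psi\rceil,\qquad g=\Big\lceil\frac{\ell}{q\,w_0(S)}\Big\rceil,\qquad w_*=\frac{\ell}{2q\kappa g}.$$

### A. Protocol

Time is divided into frames of $4h$ slots. Two *lanes* use alternate frames and carry separate generations. Since $k\le2h$, a report arriving in the second half of a frame covers all of the preceding frame.

A *round* of a lane consists of pairs of frames, each pair being the lane's own frame and the frame after it. The round ends with the first pair in whose last $2h$ slots a report arrives. At the start of every round, the sender therefore knows the number $d$ of DoF still missing from each generation of the lane. It then proceeds as follows.

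- **Base weights.** Drop the generations with $d=0$. Going from oldest to youngest, give each generation weight $x=w_0(d)$, and open new generations until the total reaches $\ell/q$. Reduce the youngest generation's weight so that the total is exactly $\ell/q$. Call all the other generations *senior*.
- **Extra weights.** In its first $\kappa$ senior rounds, a generation also gets weight $x'=\min\{w_1(d),w_*\}$. In all other rounds, $x'=0$. Put $\sigma=(q/\ell)\sum x'$.
- **Allocation.** Assign each transmitted symbol independently to a generation. The probability is $(q/\ell)(x'+(1-\sigma)x)$ in the lane's first frame of the round, and $(q/\ell)x$ in its later frames.
- **Coding.** For each generation, choose $d$ source symbols that complete its received combinations to a basis. Use them as the coefficients of a polynomial of degree less than $d$. Send its values at successive field elements, cycling if necessary. The field has at least $4h\ell n_0$ elements.

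Missing DoF never increase, so every unfinished generation gets a positive base weight, and a senior generation stays senior. At most $g$ generations are opened in a round, so at most $g$ become senior. Hence $\sigma\le1/2$, and the allocation is well defined.

### B. One Round

All estimates here are conditional on the history at the start of the round. Let $\nu$ be the number of pairs of frames in the round. Let $Z$ be $q$ times the number of good slots in the lane's own frames, and let $Z_1$ be the part of $Z$ from the first frame. Call the round *typical* if
$$\nu\le n_0,\qquad Z\le n_0/12,\qquad Z_1\le n_1/12.$$

**Lemma 6.** For large $C_1$, we have $\mathbb EZ^2\le C$, and the round is typical with probability at least $1-\delta^4$. With probability at least $c$, its first frame has at least $\lfloor1/q\rfloor$ good slots.

*Proof.* Since $1-q\ge r$, each slot of either chain is good with conditional probability at least $r$. Thus $\Pr(\nu>t)\le e^{-2t}$ for integers $t\ge0$. Moreover, $\nu$ depends only on the reverse chain.

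If $a$ has law $\pi$, then $qa$ is stochastically dominated by $1$ plus a unit exponential variable. So $M(u)=\mathbb Ee^{uqa}\le e^u/(1-u)$ for $0<u<1$. By (F2),
$$\mathbb E[e^{uZ}\mid\nu]\le M(u)\,e^{16\nu(M(u)-1)}.$$
Hence $\mathbb Ee^{uZ}\le C$ for a small absolute constant $u$. This bounds $\mathbb EZ^2$ and gives the required tail bound for $Z$. It also gives the tail bound for $Z_1$ when $\theta\le4$.

If $\theta>4$, take $u=\theta-2$. Then $(1-q)e^u\le1/e$, so $M(u)\le \mathbb Ee^{ua}\le e^u/(1-1/e)\le\lambda$. By (F2), $\mathbb Ee^{uZ_1}\le e^{9\lambda}$. Therefore $\Pr(Z_1>n_1/12)\le e^{(9-C_1/24)\lambda}$.

Finally, the first half of the frame contains a good slot with probability at least $1-e^{-2}$. The $\lfloor1/q\rfloor-1\le h$ slots after the first such slot are all good with probability at least $(1-q)^{1/q-1}\ge1/e$. ∎

Fix a generation, put $y=x+x'$, and let $V$ be the number of its symbols received in the round. Its *waste* is $V$ minus the DoF it gains.

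**Lemma 7.** The generation gains at least $cy$ DoF on average. Its expected waste is at most $Cy\,(d2^{-d}/\gamma+\delta^2)$, where $C$ does not depend on $C_2$.

*Proof.* Any sum $V$ of independent Bernoulli variables with mean $\mu$ satisfies
$$\mathbb E(V-d)^+\le\mathbb E\binom V{d+1}\le\frac{\mu^{d+1}}{(d+1)!}\le\mu\Big(\frac{e\mu}d\Big)^d. \tag{14}$$

Suppose that the first frame has at least $\lfloor1/q\rfloor$ good slots. The number of the generation's symbols in the first $\lfloor1/q\rfloor$ of them is binomial, with mean between $y/4$ and $y$. Here $y\le d/n_0+d/n_1\le d/6$. These symbols use distinct evaluation points, so by (14) they supply at least $y/8$ DoF on average. Lemma 6 now gives the first claim.

In a typical round, no evaluation point is repeated, and the waste is $(V-d)^+$. Given the channel states, $V$ has mean $\mu\le Zx+Z_1x'$. We always have $\mu\le Zy\le2Zd^2/\gamma$, and in a typical round also $\mu\le d/6$. In a typical round, (14) therefore bounds the conditional expected waste by
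$$Zy\cdot\frac{2eZd}\gamma\cdot2^{1-d}.$$
This has mean at most $Cyd2^{-d}/\gamma$. Atypical rounds contribute at most $y\,\mathbb E[Z;\text{ atypical}]\le Cy\delta^2$, by Cauchy–Schwarz. ∎

Let $\phi\ge0$ be nonincreasing. By Lemma 7, the potential $\sum_{j\le d}\phi(j)$ falls by at least $cy\phi(d)$ on average in each round. Starting from any round, a generation therefore satisfies
$$\mathbb E\sum_{\text{rounds}}y\,\phi(d)\le C\sum_{j=1}^S\phi(j). \tag{15}$$

### C. Throughput

Apply (15) with $\phi(d)=d2^{-d}/\gamma+\delta^2$. The expected total waste of a generation is at most $C(1/\gamma+\delta^2S)$. This is at most $\delta S$ when $C_2$ is large and $\delta_0$ is small.

Number the generations of both lanes in order of opening, and let $T$ be the number of slots before generation $j$ is opened. All symbols received in these slots belong to earlier generations. By (F1), applied to truncations of $T$,
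$$p\,\mathbb ET\le jN(1+\delta)+1/q .$$

The expected further time until generations $1,\dots,j$ are acknowledged is bounded independently of $j$. Indeed, a lane holds at most $1+\ell/(qw_0(1))$ generations. Its oldest one has weight at least $\min\{w_0(1),\ell/q\}$, so (15) bounds the expected time until that generation finishes.

Hence $\bar\tau\le(1+\delta)/p$, and $\eta\ge(1-\delta)p$.

### D. Delay

In the first $\kappa$ senior rounds of a generation, $y\ge1/\phi(d)$, where now
$$1/\phi(d)=\max\{w_0(d),\min\{w_1(d),w_*\}\}.$$
For $d\le w_*$ we have $w_1(d)\le w_*$, so $\phi(d)\le1/w_1(d)$. For larger $d$ we use $\phi(d)\le1/w_0(d)$. Also,
$$S/w_*\le2\kappa(qN+n_0+\gamma/S)\le C\Psi^3.$$
It follows that
$$\sum_{d=1}^S\phi(d)\le n_1\ln(eS)+n_0\big(1+\ln^+(S/w_*)\big)+2\gamma\le C\big(\lambda^2/\theta+\lambda\ln\Psi+\gamma\big)\le C\Psi.$$
The last step uses (13) and $\Psi\ge c\lambda^{3/2}$.

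By (15), the number of senior rounds, truncated at $\kappa$, has mean at most $C\Psi$. It therefore reaches $\kappa$ with probability at most $C/\lambda$. If it does, (15) with $\phi=1/w_0$ bounds the expected number of further rounds by $C(\lambda^2+\gamma)\le C\lambda\Psi$.

A generation thus has at most $C\Psi$ senior rounds on average. Each has conditional mean length at most $C/r$.

At any time, each lane has only one generation that is not senior. So the first $j$ generations spend at most $2\Theta_{jN}$ slots in total in that position before they are acknowledged. This adds at most $2N\bar\tau\le8qN/r$ to the average delay per packet. By (13), $\bar D\le C\Psi/r$, which completes the proof of Theorem 1. ∎

## VII. Performance Evaluation

The table lists the order of $rD^*$ given by Theorem 1, under its assumptions.

| Protocols | Memoryless, $q+r=1$ | Bursty, $q\le1/2$ |
|---|---|---|
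| Uncoded, any timers | $1/\delta$ | $1/\delta$ |
| Packet-level linear, generation size at most $N$ | $\delta^{-1/2}+1/(N\delta)$ | $\lambda^2+\sqrt{q/\delta}+1/(N\delta)$ |
| All packet-level linear codes | $\delta^{-1/2}$ | $\lambda^2+\sqrt{q/\delta}$ |
| All codes | $\lambda^2/\ln\lambda$ | $\lambda^2$ |

Any implementation of the coded ARQ of [1] with $N\le k$ that meets the throughput target has delay at least $c/(rk\delta)$, whatever its timeout. It improves on the best uncoded protocol by a factor of at most $Ck$.

For a concrete comparison, fix $k$, take memoryless channels, and let $\delta=p\to0$. The least delay has order

- $p^{-2}$ for uncoded ARQ and for packet-level linear codes with $N\le k$;
- $p^{-3/2}$ for packet-level linear codes, attained with generations of about $p^{-1/2}$ packets;
- $p^{-1}\ln^2(1/p)/\ln\ln(1/p)$ for arbitrary codes.

The best order over all codes is attained with $N=1$ and $\ell=\lceil1/\delta\rceil$. Thus coding within each packet and sharing slots suffices, with no mixing of different packets. When $q\le\delta$, packet-level linear codes are also order-optimal among all codes.

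Theorem 1 is a scaling law for high erasure rates. Its constants are not optimized, and it does not contradict the finite-parameter gains reported in [1], [3]. It does not cover the soft-combining scheme of [1], which extracts information from bad slots. The range $\delta<1-\epsilon$, matching upper bounds for round-trip times much longer than an outage, and the sharp constants remain open.
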